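# Language Learning with Boundedly Many Revisions per String

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner *revises* a string whenever it moves that string into or out of its hypothesis. Strong-monotonic learning allows one revision per string, and monotonic learning amounts to allowing two. For every family of languages, we determine how many revisions are needed for distribution-free (PAC) learning from positive and negative examples. The answer is a combinatorial parameter, the *exception depth*: $h$ revisions suffice if and only if, for some $w$, the family omits the parity matrix of the complete $w$-ary tree of height $h$. The same number governs deterministic learners, probabilistic learners, and learners facing arbitrarily noisy data. It is attained with only a polylogarithmic loss in the error rate. This yields a dichotomy: at such rates, a learnable family needs either a constant number of revisions or $\Theta(\log N/\log\log N)$ revisions within $N$ examples. Unions of $k$ intervals need exactly $k$ revisions, whereas no constant suffices for half-planes or for unions of two rectangles.

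## 1. Introduction

Conclusions drawn from incomplete data may have to be withdrawn when more data arrive. The mathematical study of this process goes back to Putnam [21] and Gold [8]. A recurring question is how much withdrawing is really necessary.

Jantke [14] and Wiehagen [25] approached the question by forbidding certain withdrawals. A *strong-monotonic* learner never removes a string from its hypothesis. A *monotonic* learner never removes a string belonging to the target language. Lange, Zeugmann and Kapur [17] added the dual notions, which model learning by specialization, and compared all the resulting types of learning in the limit. Their declared aim was to find out how much non-monotonic reasoning a learner needs, and whether generalization, specialization or an interplay of both is appropriate. Their separations show that the demands above cannot always be met. Characterizations by recursively generable finite sets were given in [26], and probabilistic learners were studied by Meyer [19].

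These results leave open how badly monotonicity has to fail for a given family, and what makes it fail. We measure the failure by counting the *revisions* of a string, i.e., the moments at which it enters or leaves the hypothesis. The count is the number of times the learner alternates between generalizing and specializing on that string. It is also of practical concern, since an updated classifier may spoil answers on which its users rely (cf. [22]).

Our success criterion is that of PAC learning (cf. Valiant [23], Blumer et al. [4]). Labeled examples are drawn from an unknown distribution, and the error must tend to zero at a rate independent of both target and distribution. This uniformity matters, since otherwise memorizing the positive examples would do. As usual in this model, learners need not be computable.

The obstacle turns out to be a single pattern: a rule, an exception to it, an exception to the exception, and so on, with many candidates for the exception at every level. The *exception depth* of a family measures how deeply this pattern can be nested (cf. Definition 4). Our main result is the following (cf. Theorem 3).

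> For every family of languages, the least number of revisions per string with which it can be learned equals its exception depth.

Coins do not lower this number, even if revisions are only counted in expectation. Arbitrary noise does not raise it (cf. Theorem 6). If it is finite, it is achieved at a nearly optimal error rate. If it is infinite, such a rate forces almost logarithmically many revisions (cf. Corollary 5). The latter already happens for half-planes (cf. Theorem 8).

The closest published results concern one revision. This case amounts to learning with one-sided error, which was characterized by Natarajan [20] (cf. also Kivinen [16], and Hanneke [9] for the formulation by centered star numbers). Recent work extends that case to membership queries [10] and to proper hypotheses [3]. For more revisions, two sufficient conditions can be read off the literature. One is a finite mistake bound (cf. Littlestone [18]). The other is a representation by boundedly nested differences of intersection-closed classes (cf. Helmbold, Sloan and Warmuth [13]). Our learner borrows the layered shape of the latter algorithm, but has to find its layers without being given any representation. Bousquet et al. [5] showed that the *expected error* can always be made to decrease monotonically, which places no bound on the revisions of individual strings. Forced reversals of a single conclusion have been studied in causal discovery by Kelly and Mayo-Wilson [15].

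The combinatorial core is Lemma 1. It combines the minimax theorem with $\varepsilon$-nets, a method used for domination in tournaments by Alon et al. [1] (cf. also [11]). Our treatment of noise exploits the fact that combining nearly optimal hypotheses can beat all of them. An idea of this kind appears in Bousquet and Zhivotovskiy [6].

Section 2 fixes the notation. Section 3 contains the characterization and the dichotomy, and Section 4 extends the characterization to noisy data. Section 5 deals with natural families. Section 6 shows that hypotheses from outside the family are indispensable. Open problems are collected in Section 7.

## 2. Preliminaries

Let $X$ be a countable set whose elements are called strings, e.g., $X=\Sigma^*$. A *language* is a subset $L\subseteq X$, identified with its characteristic function. Its complement is $co\text{-}L$. A *family* is any non-empty set $\mathcal L$ of languages, and $co\text{-}\mathcal L$ is the family of their complements. We write $[w]=\{1,\dots,w\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. Logarithms are binary.

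Let $D$ be a probability distribution on $X$. A ***random informant*** for $L$ is a sequence $(x_1,L(x_1)),(x_2,L(x_2)),\dots$ with the $x_i$ drawn independently from $D$. The error of a language $H$ is $err(H)=D(H\triangle L)$.

A ***learner*** maps finite sequences of labeled strings to languages. Its hypothesis after $n$ examples is denoted by $H_n$, and $H_0=\emptyset$. Any other initial hypothesis can be handled by taking symmetric differences with it. A *probabilistic* learner may additionally use coins that are independent of the data.

**Definition 1. (Valiant [23]; Blumer et al. [4])** *A learner **learns $\mathcal L$ at rate $\varepsilon$ with failure probability $\delta$** iff for all $L\in\mathcal L$, all distributions $D$ and all $n\ge1$ we have $\Pr[err(H_n)>\varepsilon(n)]\le\delta$. The rate is **vanishing** iff $\varepsilon(n)\to0$.*

**Definition 2.** *A string $x$ is **revised** at time $n$ iff $H_n(x)\ne H_{n-1}(x)$. A learner is **$h$-bounded** on $\mathcal L$ iff it revises no string more than $h$ times on any sequence of examples labeled by a member of $\mathcal L$.*

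*By $REV_h$ we denote the collection of all families $\mathcal L$ such that, for every $\delta>0$, some $h$-bounded learner learns $\mathcal L$ at a vanishing rate with failure probability $\delta$.*

The types $SMON\text{-}PAC$ and $MON\text{-}PAC$ are defined in the same way. In place of $h$-boundedness they require $H_n\subseteq H_{n+1}$ and $H_n\cap L\subseteq H_{n+1}$, respectively, for all $n\geq1$. Imposing these requirements on the complements of hypotheses and target gives $SMON^d\text{-}PAC$ and $MON^d\text{-}PAC$.

Next we describe the obstacle. All matrices are finite with entries in $\{0,1\}$. The matrix $\overline F$ results from $F$ by exchanging zeros and ones. For a square matrix $F$, let $F^{[w]}$ have $w$ copies of $F$ along its diagonal and ones everywhere else.

**Definition 3.** *A family $V$ **contains** a matrix $F$ **on** $A\subseteq X$ iff there are $L_i\in V$ and $x_j\in A$, not necessarily distinct, such that $L_i(x_j)=F(i,j)$ for all $i,j$. Such a choice of rows $L_i$ and columns $x_j$ is a **copy** of $F$. If there is none, $V$ **omits** $F$ on $A$. We drop "on $A$" if $A=X$.*

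**Definition 4.** *For words $s,u\in[w]^h$, let $|s\wedge u|$ be the length of their longest common prefix. The matrix $T_{h,w}$ has rows and columns indexed by $[w]^h$, and*
$$T_{h,w}(s,u)=1\quad\text{iff}\quad |s\wedge u|\text{ is even}.$$
*The **exception depth** $ed(\mathcal L)$ is the least $h$ such that $\mathcal L$ omits $T_{h,w}$ for some $w\ge2$. If there is no such $h$, then $ed(\mathcal L)=\infty$.*

Equivalently,
$$T_{0,w}=(1),\qquad T_{h+1,w}=\big(\overline{T_{h,w}}\big)^{[w]}.\tag{1}$$
The rows ending in 1 and the columns ending in 2 form a copy of $T_{h,w}$ in $T_{h+1,w}$. Hence $ed(\mathcal L)\le h$ iff $\mathcal L$ omits $T_{h,w}$ for some $w\ge2$. Only the family $\{\emptyset\}$ has depth 0. Apart from their diagonals, the $T_{h,w}$ are adjacency matrices of cographs (cf. [7]).

**Example 1.** Each row of $T_{1,w}$ accepts all of $w$ strings but one. Each row of $T_{2,w}$ accepts all of $w$ groups of strings but one, and inside the rejected group it accepts a single string after all. In $T_{3,w}$ this string becomes a subgroup with an exception of its own. $\diamond$

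A family is *closed* if it contains all pointwise limits of its members. Every sequence in a closed family has a subsequence converging within the family. Passing to the closure does not change which matrices are contained.

The VC dimension of a family is the largest size of a set on which its members realize all labelings. Thus a family omitting a matrix with $m$ columns has VC dimension less than $m$. We need three standard facts.

**Proposition 1.** *There is a constant $c$ such that the following hold for every family of VC dimension at most $d$ on a countable set, where $d\ge1$ and $n\ge2$.*

(1) **(Haussler and Welzl [12])** *For every distribution and every $0<\theta\le1/2$, some set of at most $c(d/\theta)\log(1/\theta)$ points meets all members of probability at least $\theta$.*

(2) **(Blumer et al. [4])** *With probability at least $1-\delta$, all members consistent with $n$ examples from a random informant for a member have error at most $c(d\log n+\log(1/\delta))/n$.*

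(3) **(Vapnik and Chervonenkis [24])** *Let $n$ labeled examples be drawn independently from any distribution. With probability at least $1-\delta$, the empirical and true misclassification rates of every member differ by at most $c\sqrt{(d\log n+\log(1/\delta))/n}$.*

## 3. Bounded revision inference from random informant

We first show that nested exceptions force revisions. The learner discovers the levels of the tree one at a time. At each level it has to apply the current rule before it can locate the exception.

**Theorem 1.** *Let a probabilistic learner $M$ learn $\mathcal L$ at rate $\varepsilon$ with failure probability $\delta$. Let $w_1,\dots,w_h\ge1/\delta$ and $1\le n_0<\dots<n_h$ be integers, put $W_j=w_1\cdots w_j$ and $W_0=1$, and assume*
$$W_j\,\varepsilon(n_j)\le\delta\quad(0\le j\le h),\qquad 2n_j\le\delta W_{j+1}\quad(0\le j<h).\tag{2}$$
*Suppose $\mathcal L$ contains $T_{h,w}$ for some $w\ge w_1,\dots,w_h$. Then for some target, distribution and string, the expected number of revisions of that string up to time $n_h$ is at least $(h+1)(1-8\delta)$.*

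*Proof.* Let $L_s$ and $x_u$ form a copy of $T_{h,w}$, and let $U=[w_1]\times\dots\times[w_h]$. The examples are $x_{u_1},x_{u_2},\dots$, where the $u_i$ are independent and uniform in $U$. The target is $L_s$ for an independent uniform $s\in U$. We follow the string $x_s$. Put $b_j=[j\text{ is even}]$.

*Claim.* $\Pr[H_{n_j}(x_s)\ne b_j]\le4\delta$ for $0\le j\le h$.

Obtain $s'$ from $s$ by keeping the first $j$ letters and drawing the others afresh. Let $H'$ be the hypothesis of $M$ at time $n_j$ for the same $u_i$ and the same coins, but with target $L_{s'}$.

Given $s'$, the $u_i$ and the coins, the word $s$ is uniform among $W_h/W_j$ words. If $H'$ has error at most $\varepsilon(n_j)$ with respect to $L_{s'}$, then $H'(x_u)\ne L_{s'}(x_u)$ for at most $\varepsilon(n_j)W_h$ words $u$. Therefore
$$\Pr[H'(x_s)\ne L_{s'}(x_s)]\le\delta+W_j\varepsilon(n_j)\le2\delta.$$
For $j=h$ this proves the claim, since $s'=s$ and $L_s(x_s)=b_h$.

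Let $j<h$. Except with probability $1/w_{j+1}\le\delta$, we have $|s\wedge s'|=j$, and thus $L_{s'}(x_s)=b_j$. Furthermore, $|u\wedge s|=|u\wedge s'|$ unless $u$ shares its first $j+1$ letters with $s$ or with $s'$. So the two runs receive identical data up to time $n_j$, except with probability $2n_j/W_{j+1}\le\delta$. Identical data give $H_{n_j}=H'$. Adding the three probabilities proves the claim.

Put $n_{-1}=0$. The bits $b_j$ alternate, and $H_0(x_s)=0\ne b_0$. Hence each of the $h+1$ intervals $(n_{j-1},n_j]$ contains a revision of $x_s$ with probability at least $1-8\delta$. The asserted bound thus holds on average over $s$, and so for some $s$. □

The converse rests on a statement that involves no randomness. The sets of languages consistent with the data form a decreasing chain. We show that every such chain can be tracked with $h$ revisions, while each verdict is backed by one of a few members of the current set.

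**Theorem 2.** *Let $\mathcal L$ omit $T_{h,w}$, where $h\ge1$ and $w\ge2$. Put $m=w^h$ and $t=\lceil2cm^3\log m\rceil$. There is a rule which receives closed non-empty families $\mathcal L\supseteq V_1\supseteq V_2\supseteq\cdots$ one at a time, and answers $V_k$ with a language $G_k$ and a set $R_k\subseteq V_k$, such that:*

(1) $1\le|R_k|\le th\,k^{h-1}$.

(2) *For every $x\in X$ there is an $r\in R_k$ with $r(x)=G_k(x)$.*

(3) *Along $\emptyset,G_1,G_2,\dots$ every string is revised at most $h$ times. If $x$ has been revised $h$ times by stage $k$, then $L(x)=G_k(x)$ for all $L\in V_k$.*

*Proof.* The following lemma removes one level of the tree.

***Lemma* 1.** *Let $F$ be a $q\times q$ matrix with $wq\le m$, and let $V$ be a closed family omitting $F^{[w]}$ on $A$. Then there are $r_1,\dots,r_t\in V$ such that $V$ omits $F$ on $A\cap r_1\cap\dots\cap r_t$.*

*Proof.* First let $A$ be finite, and identify languages that agree on $A$. Then there are finitely many copies of $F$ on $A$. If there are none, any $r_i$ will do.

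Say that a copy $P$ *hits* a copy $Q$ if some row of $P$ rejects some column of $Q$. For any copies $P_1,\dots,P_w$, repetitions allowed, there are $i\ne j$ such that $P_i$ hits $P_j$. Otherwise their rows and columns would together form a copy of $F^{[w]}$.

Draw $w$ copies independently from an arbitrary distribution. By the union bound, two independent draws $P,Q$ satisfy $\Pr[P\text{ hits }Q]\ge1/w^2$. So for every distribution of $Q$, some fixed $P$ hits $Q$ with probability at least $1/w^2$. By the minimax theorem, there is a distribution of $P$ under which *every* fixed $Q$ is hit with probability at least $1/w^2$.

Let $r$ be a uniformly chosen row of this random $P$. Then every copy $Q$ has a column $x$ such that
$$\Pr[x\notin r]\ \ge\ \frac1{w^2q^2}\ \ge\ \frac1{m^2}.$$

Now consider the sets $Z_x=\{L\in V\mid x\notin L\}$ for $x\in A$. As a family on $V$, they have VC dimension less than $wq$. Indeed, otherwise $V$ would contain on $A$ every matrix with $wq$ rows, including $F^{[w]}$. Apply Proposition 1 (1) to the distribution of $r$, with $\theta=1/m^2$. We obtain $r_1,\dots,r_t\in V$ meeting every $Z_x$ of probability at least $\theta$. Thus every copy of $F$ has a column outside $r_1\cap\dots\cap r_t$, as required.

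If $A$ is infinite, exhaust it by finite sets $A_1\subseteq A_2\subseteq\cdots$ and choose a tuple for each $A_n$. A subsequence of these tuples converges to some $(r_1,\dots,r_t)\in V^t$. A copy of $F$ on $A\cap r_1\cap\dots\cap r_t$ has finitely many columns. For large $n$ in the subsequence, these would lie in $A_n$ and in all members of the $n$th tuple, which is impossible. This proves the lemma.

We maintain a partition of $X$ into *cells*, some possibly empty. Every cell has a *level* $j\in\{0,\dots,h\}$, and its strings receive the verdict $j\bmod2$. Let $L^{(j)}$ be the set of strings on which $L$ contradicts that verdict. That is, $L^{(j)}=L$ for even $j$, and $L^{(j)}=co\text{-}L$ for odd $j$. Put $V^{(j)}=\{L^{(j)}\mid L\in V\}$. The invariant is:

$(*)$ If $A$ is a cell of level $j$, then $V_k^{(j)}$ omits $T_{h-j,w}$ on $A$.

Initially $X$ is the only cell and has level 0, so $(*)$ holds by assumption. Shrinking a cell or passing from $V_{k-1}$ to $V_k$ preserves $(*)$.

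**Stage $k$:** "For $j=0,\dots,h-1$ in this order, treat every cell $A$ of level $j$, including those created during the present stage, as follows.

(A) Choose $r_1,\dots,r_t\in V_k$ such that $V_k^{(j+1)}$ omits $T_{h-j-1,w}$ on $A'=A\cap r_1^{(j)}\cap\dots\cap r_t^{(j)}$.

(B) Keep $A\setminus A'$ at level $j$, and make $A'$ a new cell of level $j+1$.

Finally, let $G_k$ be the union of the cells of odd level, and let $R_k$ consist of all languages chosen in this stage."

To see that Instruction (A) can be executed, apply Lemma 1 to $V_k^{(j)}$ and $F=\overline{T_{h-j-1,w}}$. Its hypothesis holds by $(*)$ and Equation (1). Its conclusion is what (A) demands, since $V_k^{(j)}$ omits $F$ iff $V_k^{(j+1)}$ omits $\overline F$. Hence $(*)$ is maintained.

In each stage, each cell of level $j<h$ creates one cell of level $j+1$. By induction on $j$, there are at most $k^j$ cells of level $j$ after stage $k$. This gives Assertion (1).

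The level of a string never decreases, and every revision requires an increase. So there are at most $h$ revisions, and a string revised $h$ times has level $h$. At that level, $(*)$ says that no member of $V_k$ contradicts the verdict. This proves Assertion (3), and also Assertion (2) for strings of level $h$.

A string that ends stage $k$ at a level $j<h$ stayed outside $A'$ when its cell was treated. Hence one of the languages chosen for that cell agrees with its verdict. □

We can now state the main result.

**Theorem 3.** *For every family $\mathcal L$ and every $h\ge1$ the following are equivalent.*

(1) $ed(\mathcal L)\le h$.

(2) *A single deterministic $h$-bounded learner learns $\mathcal L$, for every failure probability $\delta$, at the rate*
$$O\!\left(\frac{(\log n)^{h-1}\log(n/\delta)}{n}\right).$$

(3) $\mathcal L\in REV_h$.

(4) *There is a real $\rho<h+1$ with the following property. For every $\delta>0$, some probabilistic learner learns $\mathcal L$ at a vanishing rate with failure probability $\delta$, and for every target, distribution and string its expected number of revisions is at most $\rho$.*

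*If $\mathcal L$ omits $T_{h,w}$, the constant in* (2) *is bounded by a fixed polynomial in $w^h$.*

*Proof.* Assume (1), say $\mathcal L$ omits $T_{h,w}$. Replace $\mathcal L$ by its closure.

**Learner $M$:** "At time $n=2^k$, $k\ge1$, let $V_k$ be the set of members of $\mathcal L$ consistent with the data, and output the language $G_k$ of Theorem 2. At all other times keep the previous hypothesis."

The $V_k$ are closed and decreasing, and they contain the target $L$. So $M$ is $h$-bounded. By Assertion (2) of Theorem 2,
$$G_k\triangle L\ \subseteq\ \bigcup_{r\in R_k}(r\triangle L).$$
The VC dimension of $\mathcal L$ is less than $m=w^h$. By Proposition 1 (2), with probability at least $1-\delta$ we therefore have
$$err(G_k)\le th\,k^{h-1}\cdot c\,\frac{mk+\log(1/\delta)}{2^k}.$$
Taking $k=\lfloor\log n\rfloor$ gives (2), together with the bound on the constant.

The implications from (2) to (3) and from (3) to (4) are immediate. Finally, assume (4) and suppose $ed(\mathcal L)>h$. Choose $\delta$ with $(h+1)(1-8\delta)>\rho$, and take the corresponding learner. Since its rate vanishes, we can choose $n_0,w_1,n_1,\dots,w_h,n_h$ in this order so that the hypotheses of Theorem 1 hold. As $\mathcal L$ contains $T_{h,w}$ for every $w$, that theorem contradicts the bound $\rho$. □

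The classical demands occupy the first two levels.

**Corollary 4.** *$\mathcal L\in SMON\text{-}PAC$ iff $ed(\mathcal L)\le1$, and $\mathcal L\in MON\text{-}PAC$ iff $ed(\mathcal L)\le2$. The dual types are characterized by the same conditions on $co\text{-}\mathcal L$.*

*Proof.* Strong-monotonic learners are precisely the 1-bounded ones. Given a monotonic learner, delete every string it has once removed from all its later hypotheses. Such strings are outside the target, so the error does not grow, and the new learner is 2-bounded.

Conversely, for $h=2$ the learner of Theorem 3 removes a string only at its second revision. By Assertion (3) of Theorem 2, the target then rejects that string. The dual statements follow by complementation. □

By Equation (1), $T_{h+1,w}$ contains $\overline{T_{h,w}}$. Hence $ed(co\text{-}\mathcal L)\le ed(\mathcal L)+1$, and vice versa. The choice between starting with generalization and starting with specialization is thus worth at most one revision.

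What happens if the depth is infinite? Recall that a family is PAC learnable at all iff its VC dimension is finite (cf. [4]).

**Corollary 5.** *Let $\mathcal L$ have finite VC dimension, and fix the failure probability $1/16$.*

(1) *If $ed(\mathcal L)<\infty$, a rate $(\log n)^{O(1)}/n$ is achieved with a constant number of revisions per string.*

(2) *If $ed(\mathcal L)=\infty$, let $K$ be a positive integer, and consider any probabilistic learner for $\mathcal L$ with $\varepsilon(n)\le K/n$ for all $n\le N$. For some target and distribution it revises some string, in expectation and up to time $N$, at least*
$$\frac12\left\lfloor\frac{\log N}{\log(512K)}\right\rfloor$$
*times. Thus the rate $O(1/n)$ forces $\Omega(\log N)$ revisions, and every rate $(\log n)^{O(1)}/n$ forces $\Omega(\log N/\log\log N)$ revisions.*

(3) *The rate $O((\log n)^2/n)$ is always achieved with $O(\log N/\log\log N)$ revisions up to time $N$.*

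*Proof.* Assertion (1) is contained in Theorem 3. For (2), let $h+1$ be the integer part displayed, which we may assume to be positive. Apply Theorem 1 with $w_j=w=512K$ and $n_j=16Kw^j\le N$.

For (3), output a consistent member of $\mathcal L$ at the times $n_1=4$, $n_{i+1}=n_i\lceil\log n_i\rceil$, and keep it in between. The rate follows from Proposition 1 (2). Since $\log n_i\ge i$, we have $n_{i+1}\ge i!$, which bounds the number of updates. □

## 4. Bounded revision inference from noisy informant

The learner of Theorem 3 makes its last revision only when the data have settled the verdict. Noisy data never settle anything, so one might expect additional revisions to become necessary. They do not.

A ***noisy informant*** is a sequence of independent examples $(x,b)$ from an arbitrary distribution $P$ on $X\times\{0,1\}$. No member of $\mathcal L$ needs to fit $P$; this is the agnostic setting. Put $risk(H)=\Pr_P[H(x)\ne b]$ and $opt=\inf_{L\in\mathcal L}risk(L)$.

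**Theorem 6.** *Let $h\ge1$. Then $ed(\mathcal L)\le h$ iff for every $\delta>0$ there are a learner and a vanishing rate $\varepsilon$ such that:*

(1) *On every sequence of labeled strings, each string is revised at most $h$ times.*

(2) *For every $P$, with probability at least $1-\delta$, we have $risk(H_n)\le opt+\varepsilon(n)$ for all $n$.*

*In this case one can take $\varepsilon(n)=O\big((\log n)^{h-1}\sqrt{\log(n/\delta)/n}\big)$.*

*Proof.* A random informant is a special noisy informant, so Conditions (1) and (2) imply $ed(\mathcal L)\le h$ by Theorem 3.

Conversely, let $\mathcal L$ omit $T_{h,w}$. The risk is continuous under pointwise limits. Hence we may replace $\mathcal L$ by its closure without changing $opt$, and then $opt=risk(L^*)$ for some $L^*\in\mathcal L$. Put $V_0=\mathcal L$ and
$$\gamma_k=C\sqrt{(k+\log(1/\delta))/2^k},$$
where $C$ is sufficiently large in terms of $h$ and $w$.

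**Learner $M$:** "In stage $k=1,2,\dots$ read two fresh blocks of $2^k$ examples each. Let $e_k$ and $e'_k$ denote the misclassification rates on these blocks.

(A) Let $\mu_k=\min_{L\in V_{k-1}}e_k(L)$ and $V_k=\{L\in V_{k-1}\mid e_k(L)\le\mu_k+2\gamma_k\}$. Obtain $G_k$ and $R_k=\{r_1,\dots,r_p\}$ from Theorem 2.

(B) Let $B_i$ be the set of strings $x$ for which $i$ is the least index with $r_i(x)=G_k(x)$. Let $Q_i$ agree with $r_1$ on $B_i$, and with $r_i$ outside $B_i$.

(C) If $e'_k(Q_i)\le\mu_k-2\gamma_k$ for some $i$, output the first such $Q_i$ and keep it forever. Otherwise output $G_k$ and go to the next stage."

*Claim 1.* $M$ satisfies Condition (1).

On any data the $V_k$ are closed, non-empty and decreasing, so Theorem 2 applies. Only a final switch to some $Q_i$ needs attention. Suppose it occurs in stage $k$, and $x$ has already been revised $h$ times. Then all members of $V_{k-1}$, in particular $r_1$ and $r_i$, agree with $G_{k-1}$ on $x$. Hence so does $Q_i$, and $x$ is not revised again.

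*Claim 2.* $risk(G_k)-risk(r_1)=\sum_{i=1}^p\big(risk(r_i)-risk(Q_i)\big)$.

The $i$th summand equals
$$\Pr[x\in B_i,\ r_i(x)\ne b]-\Pr[x\in B_i,\ r_1(x)\ne b].$$
The sets $B_i$ partition $X$, and $G_k$ agrees with $r_i$ on $B_i$. Summing over $i$ proves the claim.

*Claim 3.* $M$ satisfies Condition (2).

By Proposition 1 (3), $e_k$ is within $\gamma_k$ of the risk on all of $\mathcal L$, except with probability $\delta2^{-k-1}$. The $Q_i$ do not depend on the second block, and $p\le th\,k^{h-1}$. By Hoeffding's inequality, $e'_k$ is within $\gamma_k$ of the risk on all $Q_i$, again except with probability $\delta2^{-k-1}$. With probability at least $1-\delta$ no exception ever occurs. We assume this from now on.

If $L^*\in V_{k-1}$, then $|\mu_k-opt|\le\gamma_k$, and hence $L^*\in V_k$. By induction both statements hold in every stage. Consequently, all members of $V_k$ have risk at most $opt+4\gamma_k$.

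If $M$ switches to $Q_i$, then $risk(Q_i)\le\mu_k-\gamma_k\le opt$, so this hypothesis remains adequate forever. Otherwise $risk(Q_i)\ge\mu_k-3\gamma_k\ge opt-4\gamma_k$ for all $i$. Claim 2 then gives
$$risk(G_k)\le opt+(8p+4)\gamma_k.$$
The hypothesis $G_k$ is in force at times $n=\Theta(2^k)$, which yields the stated rate. □

## 5. Bounded revision learning of natural families of languages

Theorems 3 and 6 reduce questions about learners to the search for submatrices. Our first application shows that every finite depth occurs in a familiar family, so the hierarchy $REV_1\subset REV_2\subset\cdots$ is strict.

**Theorem 7.** *Let $X$ be infinite and linearly ordered, e.g., $\{a\}^*$ ordered by length, and let $k\geq1$. The family of unions of at most $k$ intervals has exception depth exactly $k$.*

*Proof.* Arrange the columns of $T_{h,w}$ lexicographically. In any row, the prefix lengths then form consecutive blocks $0,1,\dots,h,\dots,1,0$, some possibly empty. Exactly $h+1$ of these blocks carry ones. Hence the family contains every $T_{k-1,w}$, and its depth is at least $k$.

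*Claim.* For any strings $x_u$, $u\in[3]^h$, there are words $s$ and $a_j,b_j$ $(0\le j<h)$ such that $|a_j\wedge s|=|b_j\wedge s|=j$ and
$$x_{a_0}\le\dots\le x_{a_{h-1}}\le x_s\le x_{b_{h-1}}\le\dots\le x_{b_0}.$$

This is trivial for $h=0$. For $h>0$, induction provides such a chain in each of the three subtrees below the root. Select a chain with least left end and a chain with greatest right end. Some chain has not been selected, and extending it by these two ends proves the claim.

In a copy of $T_{k,3}$, the row $s$ would take the values $1,0,1,\dots,0,1$ along a chain of $2k+1$ strings. This requires $k+1$ intervals. So the family omits $T_{k,3}$. □

Next we compare the numbers $|x|_a$ and $|x|_b$ of the two letters in a string. The resulting languages are half-planes in these two coordinates, and their family has VC dimension 3.

**Theorem 8.** *The family of all languages $\{x\in\{a,b\}^*\mid\alpha|x|_a+\beta|x|_b>\gamma\}$ with integers $\alpha,\beta,\gamma$ has infinite exception depth.*

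*Proof.* Fix $w$. By induction on $h$ we construct rational points $(p_u,q_u)$ and affine functions $f_s$ with rational coefficients. The difference $q_u-f_s(p_u)$ is to be positive if $T_{h,w}(s,u)=1$, and negative otherwise.

For $h=0$ take the point $(0,1)$ and the function $0$. For the induction step, let $i\in[w]$ and let $\eta>0$ be rational. Put
$$p_{iu}=i+\eta p_u,\qquad q_{iu}=i^2+2i\eta p_u-\eta^2q_u,$$
$$f_{is}(z)=i^2+2i(z-i)-\eta^2f_s\big((z-i)/\eta\big).$$
Then $q_{iu}-f_{is}(p_{iu})=-\eta^2(q_u-f_s(p_u))$, so all signs in the diagonal blocks are reversed. For $i'\ne i$, the difference $q_{i'u}-f_{is}(p_{i'u})$ tends to $(i'-i)^2>0$ as $\eta\to0$. By Equation (1), a sufficiently small $\eta$ realizes $T_{h+1,w}$.

Finally, scale and translate the configuration so that all coordinates are natural numbers, and represent $(p,q)$ by $a^pb^q$. □

A single Boolean operation can already destroy finite depth, and we can say exactly when this happens. Let $\mathcal L^\oplus$ be the family on $X\times X$ consisting of the sets $\{(x,y)\mid L(x)\ne L'(y)\}$ with $L,L'\in\mathcal L$. We use a theorem of Shelah (cf. [2]): a family has finite Littlestone dimension, i.e., admits a finite mistake bound [18], iff it omits some triangular matrix $\Delta_m=([i\le j])_{i,j\in[m]}$.

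**Theorem 9.** *$ed(\mathcal L^\oplus)$ is finite iff $\mathcal L$ has finite Littlestone dimension.*

*Proof.* We use the classical representation of cographs by two linear orders (cf. [7]). Let $\le_1$ be the lexicographic order on $[w]^h$. Let $\le_2$ be the lexicographic order in which the letters are ordered in reverse at all odd positions. For $s\ne u$,
$$[s\le_1u]\ne[s\le_2u]\quad\text{iff}\quad|s\wedge u|\text{ is even}.\tag{3}$$
If $\mathcal L$ contains every $\Delta_m$, it contains the matrices of both orders. For odd $h$ the equivalence (3) also holds when $s=u$. Hence $\mathcal L^\oplus$ contains $T_{h,w}$ for all odd $h$ and all $w$.

Conversely, let $ed(\mathcal L^\oplus)=\infty$. In $T_{2m+2,2}$, rows beginning with $1^{2i}2$ and columns beginning with $1^{2j+1}2$, where $i,j\in[m]$, form $\Delta_m$. So for every $m$ there are $L_i,L'_i,x_j,y_j$ such that $L_i(x_j)\ne L'_i(y_j)$ iff $i\le j$.

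By Ramsey's theorem we may assume that $(L_i(x_j),L_j(x_i))$ is the same pair $(\alpha,\beta)$ for all $i<j$. Then $(L'_i(y_j),L'_j(y_i))=(1-\alpha,\beta)$. One of these two pairs has distinct entries. In the corresponding matrix, use the indices alternately for rows and for columns, after reversing their order if necessary. This yields arbitrarily large triangular matrices in $\mathcal L$. □

**Example 2.** Axis-parallel rectangles in $\mathbb Q^2$ have depth 1. Indeed, among any five points one lies in the bounding box of the others, so $T_{1,5}$ is omitted. On the other hand, let $\mathcal L$ be the family of half-lines in $\mathbb Q$, which contains every $\Delta_m$. On any finite set, each member of $\mathcal L^\oplus$ agrees with a union of two rectangles. Hence unions of two rectangles have infinite depth. $\diamond$

Lange, Zeugmann and Kapur [17, Theorem 24] proved that the regular languages cannot be identified monotonically in the limit. Theorem 1 gives a quantitative counterpart in our model, which applies even if a bound on the number of states is known.

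**Theorem 10.** *Suppose a probabilistic learner learns the languages of $k$-state deterministic automata over $\{0,1\}$ with failure probability $1/16$ at rate $K/n$, where $K\le k^{O(1)}$ is a positive integer. Then for some target and distribution it revises some string $\Omega(k/\log k)$ times in expectation.*

*Proof.* Put $\ell=\lceil\log(512K)\rceil$ and $h=\lfloor(k-2)/\ell\rfloor$. Encode each word in $[2^\ell]^h$ by $h$ blocks of $\ell$ bits. An automaton with $h\ell+2$ states can compare its input with the code of $s$. At the first mismatch, or at the end of the code, it enters an accepting sink if the number of completely matched blocks is even, and a rejecting sink otherwise.

Hence the family contains $T_{h,2^\ell}$. Theorem 1, with $w_j=512K$ and $n_j=16K(512K)^j$, gives at least $(h+1)/2$ revisions in expectation. □

## 6. Class preserving bounded revision learning

A learner is *class preserving* if all its hypotheses $H_n$, $n\ge1$, belong to the target family. The learners of Sections 3 and 4 use Boolean combinations instead. The hypothesis space is known to influence monotonic learning in the limit (cf. [17]). In our setting it can make the difference between one revision and unboundedly many.

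**Theorem 11.** *There is a family $\mathcal L$ of finite languages with $ed(\mathcal L)=1$ such that no class preserving learner that learns $\mathcal L$ at a vanishing rate with failure probability $1/12$ is $h$-bounded for any $h$.*

*Proof.* For every product $U=[w_1]\times\dots\times[w_h]$ take fresh strings $y_u,z_u$, $u\in U$. Using the orders from Theorem 9, let $\mathcal L$ consist of all languages
$$L_s=\{y_u\mid u\le_1s\}\cup\{z_u\mid u\le_2s\},\qquad s\in U.$$
In a copy of $T_{1,3}$, any two columns lie in a common language. So all three stem from the same $U$, and two of them are of the same kind, $y$ or $z$. One of these two belongs to every language containing the other, which is impossible in $T_{1,3}$. Hence $ed(\mathcal L)=1$.

Let $M$ be a class preserving learner with vanishing rate $\varepsilon$ and failure probability $\delta=1/12$. Given $h$, choose $n_0,w_1,\dots,n_{h-1},w_h$ in this order such that the $n_j$ increase and
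$$4W_j\varepsilon(n_j)\le\delta,\qquad(n_j+1)^2\le\delta W_{j+1}\qquad(0\le j<h),$$
where again $W_j=w_1\cdots w_j$. Let $D$ be uniform on the $2W_h$ strings belonging to $U$, and let the target be $L_s$ for a uniform $s\in U$.

*Claim.* For each $j<h$, with probability at least $3/4$ we have $H_{n_j}=L_{\hat s}$ for some $\hat s\in U$ with $|\hat s\wedge s|=j$.

Except with probability $\delta$, the hypothesis misclassifies at most $g=\lfloor2\varepsilon(n_j)W_h\rfloor$ of the strings $y_u$. The words sharing their first $j$ letters with $s$ form a $\le_1$-interval of length $W_h/W_j$. Except with probability $4W_j\varepsilon(n_j)\le\delta$, the word $s$ is not among the first $g$ or the last $g$ words of this interval. Outside both exceptions, the hypothesis is some $L_{\hat s}$ with $\hat s$ in the interval. Thus $|\hat s\wedge s|\ge j$.

Now fix the unlabeled examples and any coins. As $s$ varies, the examples receive at most $(n_j+1)^2$ labelings, so at most that many hypotheses can arise. The probability that $s$ shares $j+1$ initial letters with the index of one of them is at most $(n_j+1)^2/W_{j+1}\le\delta$. This proves the claim.

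In the event described by the claim, Equation (3) shows that $H_{n_j}(y_s)\ne H_{n_j}(z_s)$ iff $j$ is even. Hence, for $1\le j<h$, one of $y_s,z_s$ is revised in $(n_{j-1},n_j]$ with probability at least $1/2$. So on some data sequence some string is revised at least $(h-1)/4$ times. Since $h$ was arbitrary, the theorem follows. □

## 7. Conclusions and Open Problems

In distribution-free learning, the amount of non-monotonicity that a family requires is exactly its exception depth. Nested exceptions with many alternatives at each level are the only obstacle. Strong-monotonic and monotonic learning are the first two levels of a strict infinite hierarchy, and simple geometric families lie beyond all of its levels. Neither coins nor noise change the level of a family, whereas restricting the hypothesis space may.

Several questions remain. We have not determined the best power of the logarithm in Theorem 3. Our learners depend on the order of the data and need not be computable, and we do not know the price of order independence or of effectiveness for general $h$. Our results concern approximation at a uniform rate and do not classify exact convergence in the limit. Finally, Theorem 11 shows that class preserving learning calls for a different invariant.
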